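# A SHORT CONVERGENCE PROOF FOR FINITE-ENVELOPE METHODS IN THE FULLY QUADRATIC CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Rockafellar's convergence theorem for finite-envelope methods in extended linear-quadratic programming. The theorem assumes that the primal and dual quadratic terms are positive definite and that subproblems and line searches are solved exactly. It asserts that the duality gap decreases geometrically and that all the generated sequences converge to the optimal solutions. Here the primal and dual variables are treated as one, and the theorem is deduced from elementary properties of nearest points in a convex set. No duality theorem or derivative of an objective function is needed. Under the same assumptions, the guaranteed convergence factor improves from $1-1/[4(1+\gamma^2)]$ to $1-1/(1+\gamma^2)$, where $\gamma$ is the norm of the coupling matrix relative to the quadratic terms.

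**Keywords.** Extended linear-quadratic programming, finite-envelope methods, saddle points, duality gap, linear convergence.

## 1. INTRODUCTION

A problem of extended linear-quadratic programming amounts, together with its dual, to finding a saddle point of a convex-concave quadratic function over a product of polyhedra. In dynamic and stochastic models both polyhedra can have very high dimension. The finite-envelope methods of Rockafellar [1], which grew out of the finite-generation technique of Rockafellar and Wets [2], address this by solving the saddle point problem over small polytopes. The result supplies the directions for a primal and a dual line search.

The main theorem about these methods [1, Theorem 5.3] concerns the *fully quadratic* case, in which both quadratic terms are positive definite. It guarantees a fixed proportional reduction of the duality gap in every iteration. The proof in [1], the only one known to us, draws on duality theory, on the differentiability of the objective functions, and on a theorem matching their gradients with those of their envelope approximations. It estimates each objective along its search direction up to a quadratic remainder, bounds that remainder by the progress made in the subproblem, and then optimizes the step length. A separate argument with cluster points handles the subproblem solutions.

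Related algorithms have been analyzed since. Zhu and Rockafellar [3] and Zhu [4] studied primal-dual projected gradient methods for the same problems. Closest to the present argument is the short analysis by Zhao and Zhu [5, Theorem 3.1] of a method that moves straight toward the pair of best responses. They allow nonquadratic functions, and in our notation they obtain the factor $1-\alpha+\gamma^2\alpha^2$ for step length $\alpha$. Their theorem does not treat directions coming from a subproblem, and their proof, like that of [1], needs a second estimate to control a quadratic remainder.

Our goal is a proof of the whole of [1, Theorem 5.3] in which no remainder is left to control. We show that a step of one fixed length toward an *arbitrary* feasible pair obeys an inequality with no error term (Proposition 3.1). The subproblem then contributes to the rate only through a single instance of the inequality that defines a saddle point. The same proposition also proves that saddle points exist. The envelope functions never have to be introduced.

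Several ingredients are borrowed. The function $\Phi$ in §2 is that of Nikaidô and Isoda [6], and the description of the gap through a projection is an instance of Fukushima's regularized gap function [7]. Estimates (3.3) and (3.5) have counterparts in [1, (5.13) and Proposition 3.3], and are proved afresh here. Choosing a step so that strong convexity absorbs a smoothness error is a known device, used for instance by Shalev-Shwartz and Zhang [8] for dual coordinate ascent. The contribution lies in combining these so that most of the original argument becomes unnecessary. We have not compared our constant with the detailed estimates in [3] and [4], and claim no priority for it in connection with the methods studied there.

Notation is set up in §2, two propositions are proved in §3, and the theorem is deduced in §4. The comments in §5 are not needed for the proof.

## 2. FULLY QUADRATIC PROBLEMS AND THE DUALITY GAP

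Throughout the paper, $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ are nonempty closed convex sets (polyhedral in [1]), and

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru,$$

where $P$ and $Q$ are *symmetric and positive definite*. The primal and dual problems are

$$(\mathcal P)\qquad\text{minimize } f(u):=\max_{v\in V}L(u,v)\ \text{ over } u\in U,$$

$$(\mathcal Q)\qquad\text{maximize } g(v):=\min_{u\in U}L(u,v)\ \text{ over } v\in V.$$

By positive definiteness, the inner maximum and minimum are attained at unique points $F(u)$ and $G(v)$. The constant $\gamma\ge0$, written $\gamma_{PQR}$ in [1], is given by

$$\gamma^2=\max_{u\ne0}\frac{u\cdot R^TQ^{-1}Ru}{u\cdot Pu}=\max_{v\ne0}\frac{v\cdot RP^{-1}R^Tv}{v\cdot Qv}.\tag{2.1}$$

The two maxima agree because they are the squared spectral norms of $Q^{-1/2}RP^{-1/2}$ and of its transpose.

We work with pairs. Let $Z=U\times V$, and for $z=(u,v)$ and $w=(u',v')$ put

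$$\langle z,w\rangle=u\cdot Pu'+v\cdot Qv',\qquad \|z\|^2=\langle z,z\rangle,\qquad \Phi(z,w)=L(u,v')-L(u',v).$$

Then $\Phi(z,w)=-\Phi(w,z)$, and in particular $\Phi(z,z)=0$. The duality gap at $z$ is

$$E(z):=f(u)-g(v)=\max_{w\in Z}\Phi(z,w),$$

and this maximum is attained only at the *best response* $Bz:=(G(v),F(u))$. A point $z$ of a product set $U'\times V'$ is a saddle point of $L$ on that set if and only if

$$\Phi(z,w)\le0\quad\text{for all } w\in U'\times V'.\tag{2.2}$$

Without constraints, the best response would be given by the affine mapping

$$Az=\big(P^{-1}(R^Tv-p),\ Q^{-1}(q-Ru)\big).$$

By (2.1), this mapping satisfies

$$\|Az-Aw\|\le\gamma\|z-w\|.\tag{2.3}$$

Write $\Phi(z,w)=[L(u,v')-L(u,v)]+[L(u,v)-L(u',v)]$ and complete the square in each bracket. The result is

$$\Phi(z,w)=\tfrac12\|z-Az\|^2-\tfrac12\|w-Az\|^2.\tag{2.4}$$

Hence $Bz=\Pi(Az)$, where $\Pi a$ denotes the point of $Z$ nearest to $a$ in the norm $\|\cdot\|$.

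We quote two standard properties of the projection on a nonempty closed convex set [9, Chapters 3 and 4]: one has $\langle a-\Pi a,\,w-\Pi a\rangle\le0$ for all $w\in Z$, and $\|\Pi a-\Pi b\|\le\|a-b\|$. They give

$$\langle Az-Bz,\,w-Bz\rangle\le0\quad\text{for all } w\in Z,\tag{2.5}$$

$$\|Bz-Bw\|\le\gamma\|z-w\|.\tag{2.6}$$

## 3. A DESCENT INEQUALITY

For any $x,z,w\in Z$, with $y=Bz$, we have from (2.4) and then (2.5) that

$$\begin{aligned}\Phi(x,w)-\Phi(x,y)&=\langle Ax-y,\,w-y\rangle-\tfrac12\|w-y\|^2\\&\le\langle Ax-Az,\,w-y\rangle-\tfrac12\|w-y\|^2.\end{aligned}\tag{3.1}$$

Both propositions of this section come from this inequality.

**Proposition 3.1.** *Let $\lambda=1/(1+\gamma^2)$. Then for all $z,s\in Z$,*

$$E\big((1-\lambda)z+\lambda s\big)\le(1-\lambda)E(z)+\lambda\,\Phi(s,Bz).\tag{3.2}$$

**Proof.** Let $x=(1-\lambda)z+\lambda s$ and $y=Bz$. The last line of (3.1) is at most $\frac12\|Ax-Az\|^2$. Maximizing over $w\in Z$ and using (2.3), we get

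$$E(x)\le\Phi(x,y)+\tfrac12\gamma^2\lambda^2\|s-z\|^2.\tag{3.3}$$

By (2.4), the function $\Phi(\cdot,y)=-\Phi(y,\cdot)$ equals $\frac12\|\cdot-Ay\|^2$ plus a constant. Therefore

$$\Phi(x,y)=(1-\lambda)\Phi(z,y)+\lambda\Phi(s,y)-\tfrac12\lambda(1-\lambda)\|s-z\|^2.\tag{3.4}$$

Substitute (3.4) in (3.3). The quadratic terms cancel because $\gamma^2\lambda=1-\lambda$. Since $\Phi(z,y)=E(z)$, what remains is (3.2). □

**Proposition 3.2.** *The function $L$ has exactly one saddle point $\bar z=(\bar u,\bar v)$ on $Z$, and $\bar u$ and $\bar v$ are the unique optimal solutions of $(\mathcal P)$ and $(\mathcal Q)$. Moreover $B\bar z=\bar z$, and*

$$\tfrac12\|w-\bar z\|^2\le\Phi(w,\bar z)\le E(w)\quad\text{for all } w\in Z.\tag{3.5}$$

**Proof.** The function $E(z)=\Phi(z,Bz)$ is continuous, and it majorizes the coercive quadratic $\Phi(\cdot,y)$ for any fixed $y\in Z$. So it attains its minimum over $Z$ at some $\bar z$. Taking $z=\bar z$ and $s=B\bar z$ in (3.2) gives $E(\bar z)\le(1-\lambda)E(\bar z)$. Thus $E(\bar z)\le0=\Phi(\bar z,\bar z)$, which shows that $\bar z$ is a saddle point and that $B\bar z=\bar z$.

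Now (3.1) with $x=z=y=\bar z$ reads $\Phi(\bar z,w)\le-\frac12\|w-\bar z\|^2$, and this gives (3.5). In particular $E>0$ at all other points of $Z$, so none of them is a saddle point or a minimizer of $E$. Finally, minimizing $f(u)-g(v)$ over $U\times V$ is the same as solving $(\mathcal P)$ and $(\mathcal Q)$. □

## 4. FINITE-ENVELOPE METHODS

We restate the algorithm of [1, §5] in terms of the pairs $\bar z_k^\nu=(\bar u_k^\nu,\bar v_k^\nu)$. In [1] it is required that $l\ge2$ and that $U^\nu$ and $V^\nu$ be polytopes. Neither restriction is needed here.

**Basic Finite-Envelope Algorithm.** *Fix an integer $l\ge1$ and a point $\bar z_0^0\in Z$. For $\nu=0,1,2,\dots$ perform the following steps.*

Step 1 (Optimality Test). *Compute $\varepsilon^\nu=E(\bar z_0^\nu)$, and stop if it is acceptably small.*

Step 2 (Envelope Generation). *Compute $\bar z_k^\nu=B\bar z_{k-1}^\nu$ for $k=1,\dots,l$. Choose closed convex sets $U^\nu\subset U$ and $V^\nu\subset V$ whose product $Z^\nu$ contains $\bar z_0^\nu,\dots,\bar z_l^\nu$.*

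Step 3 (Envelope Subproblem). *Find the saddle point $\bar z^\nu=(\bar u^\nu,\bar v^\nu)$ of $L$ on $Z^\nu$.*

Step 4 (Line Search). *Let $\bar u_0^{\nu+1}$ minimize $f$ on the segment $[\bar u_0^\nu,\bar u^\nu]$, and let $\bar v_0^{\nu+1}$ maximize $g$ on the segment $[\bar v_0^\nu,\bar v^\nu]$.*

Step 3 is well defined by Proposition 3.2, applied to $Z^\nu$ in place of $Z$.

**Theorem 4.1.** *Let $P$ and $Q$ be positive definite, let $\bar z=(\bar u,\bar v)$ be the pair of unique optimal solutions of $(\mathcal P)$ and $(\mathcal Q)$, and put*

$$\theta=1-\frac1{1+\gamma^2}<1.$$

*When the steps of the algorithm are performed exactly, every iteration satisfies (with the convention $0^0=1$)*

$$0\le\varepsilon^{\nu+1}\le\theta\,\varepsilon^\nu,\tag{4.1}$$

$$\|\bar z_k^\nu-\bar z\|^2\le2\gamma^{2k}(\theta)^\nu\varepsilon^0\quad\text{for } k=0,\dots,l,\tag{4.2}$$

$$\|\bar z^\nu-\bar z\|^2\le8(\theta)^\nu\varepsilon^0.\tag{4.3}$$

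*Hence, if the algorithm is not stopped, $\varepsilon^\nu$ decreases to $0$, the sequences $\{\bar u^\nu\}$ and $\{\bar u_k^\nu\}$ converge to $\bar u$, and the sequences $\{\bar v^\nu\}$ and $\{\bar v_k^\nu\}$ converge to $\bar v$, for every $k\le l$.*

**Remark.** This contains all of [1, Theorem 5.3]. The factor there is $\theta_{PQR}=1-1/[4(1+\gamma^2)]$, which exceeds $\theta$. So (4.1) implies [1, (5.7)], and (4.2) with $k=0$ implies [1, (5.9)]. The equality of norms in [1, (5.8)] is (2.1). For the other sequences that theorem asserts convergence without stating a rate.

**Proof.** Let $\lambda=1/(1+\gamma^2)=1-\theta$. Each line search does at least as well as the step length $\lambda$, so Proposition 3.1 gives

$$\varepsilon^{\nu+1}\le E\big((1-\lambda)\bar z_0^\nu+\lambda\bar z^\nu\big)\le\theta\,\varepsilon^\nu+\lambda\,\Phi(\bar z^\nu,\bar z_1^\nu).\tag{4.4}$$

The last term is nonpositive by (2.2), because $\bar z^\nu$ is a saddle point on a set containing $\bar z_1^\nu$. As $E\ge0$ on $Z$, this proves (4.1), and hence $\varepsilon^\nu\le(\theta)^\nu\varepsilon^0$.

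Next apply the first inequality of (3.5) at $w=\bar z_0^\nu$, once for $Z$ and once for $Z^\nu$. Since $\bar z$ and $\bar z^\nu$ both lie in $Z$, we obtain

$$\tfrac12\|\bar z_0^\nu-\bar z\|^2\le\Phi(\bar z_0^\nu,\bar z)\le\varepsilon^\nu,\qquad \tfrac12\|\bar z_0^\nu-\bar z^\nu\|^2\le\Phi(\bar z_0^\nu,\bar z^\nu)\le\varepsilon^\nu.$$

The first estimate gives (4.2) for $k=0$, and the two together give (4.3) by the triangle inequality. Lastly, (2.6) and $B\bar z=\bar z$ yield $\|\bar z_k^\nu-\bar z\|\le\gamma\|\bar z_{k-1}^\nu-\bar z\|$, which gives (4.2) for $k\ge1$. □

## 5. VARIANTS AND EXTENSIONS

The line searches were used only in the first inequality of (4.4). When $\gamma$ is known, they can therefore be replaced by the fixed step length $1/(1+\gamma^2)$ with no change in Theorem 4.1.

The subproblem can be relaxed too. Fix $\sigma\in[0,1)$, and let Step 3 return any $\bar z^\nu\in Z$ such that

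$$L(\bar u^\nu,\bar v_1^\nu)-L(\bar u_1^\nu,\bar v^\nu)\le\sigma\varepsilon^\nu.$$

This test costs two evaluations of $L$. By (4.4), estimate (4.1) then holds with $\theta$ replaced by $1-(1-\sigma)/(1+\gamma^2)$, and (4.2) follows with the same replacement. We do not assert (4.3) for this variant.

If $l=1$ is admitted, the factor in (4.1) cannot be lowered for any $\gamma>0$. Take $U=V=\mathbb R$ and $L(u,v)=\frac12u^2-\frac12v^2-\gamma uv$, so that

$$B(u,v)=(\gamma v,-\gamma u),\qquad f(u)=\tfrac12(1+\gamma^2)u^2,\qquad g(v)=-\tfrac12(1+\gamma^2)v^2.$$

From $\bar z_0^0=(1,-\gamma)$ we get $\bar z_1^0=(-\gamma^2,-\gamma)$. With $U^0=[-\gamma^2,1]$ and $V^0=\{-\gamma\}$, the saddle point in Step 3 is $\bar z_1^0$, and the line searches lead to $\bar z_0^1=(0,-\gamma)$. Then $\varepsilon^1/\varepsilon^0=\gamma^2/(1+\gamma^2)=\theta$.

**Concluding remark.** The proof uses only the fact that $Z^\nu$ contains $\bar z_0^\nu$ and $\bar z_1^\nu$. The additional points present when $l\ge2$ may permit a smaller factor, and the best factor for that case is not determined here.
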